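\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\MLE}{\textsc{Memoryless-Low-Entropy}}

\begin{document}

\title{Approximate Memoryless Synthesis for Entropy Objectives:\\
Tight Complexity and Complete Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
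\maketitle

\begin{abstract}
We study the synthesis of memoryless randomized strategies that keep the entropy of the state distribution of a Markov decision process (MDP) below a threshold forever, up to an additive gap. This problem was known to be NP-hard for a small gap, and the known synthesis method is sound but incomplete. We show that for every fixed positive gap it is $\Sigma_2^p$-complete, and that it is NP-complete for lazy MDPs, in which every action stays put with probability at least $1/2$. The main step is a theorem that does not depend on the objective. Every memoryless strategy can be replaced by one with polynomially many bits, such that each distribution produced by the new strategy is close to one produced by the old. We also give invariant templates that are complete up to any additive error. For lazy MDPs, a union of polytopes suffices whose size is polynomial in the number of states and the inverse error, whatever the mixing time. For arbitrary MDPs the same holds if induction is applied to a fixed power of the induced chain.
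\end{abstract}

\section{Introduction}

When a Markov decision process (MDP) describes a large population, such as the molecules of a drug in the body, what one observes is the fraction of the population in each state. A strategy then determines a sequence of probability distributions, and specifications constrain this sequence. This is the view of MDPs as \emph{distribution transformers}~\cite{KVAK10,AGV18,ACMZ23}. Exact questions in this view are difficult: for affine safety constraints, Markov chains already encode the Positivity problem~\cite{AAOW15}.

Akshay, Goyal, Neeraje and Srivastava~\cite{AGNS26} recently proposed a robust question of this kind. Given an MDP $M$, an initial distribution $\mu_0$ and a warm-up parameter $K$, they ask for a strategy $\pi$ that approximately minimizes
\[
 \peak(\pi) := \sup_{t\ge K} H\bigl(M^\pi(\mu_0,t)\bigr),
\]
where $H$ is the entropy and $M^\pi(\mu_0,t)$ is the distribution at time $t$. They prove hardness of approximation for a small constant error. They also give an algorithm that searches for a \emph{memoryless} strategy together with an affine inductive invariant. This algorithm is sound, but it can miss good strategies, because an affine invariant need not exist. Their sufficient condition for existence assumes an ergodic chain and a warm-up long enough for the chain to mix. They ask for templates with stronger guarantees.

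In this paper we determine how hard the memoryless problem is, and we exhibit templates that are complete for it. The obstacle is that the horizon is infinite and undiscounted. An action of arbitrarily small probability can eventually move all of the mass. A memoryless strategy can therefore schedule events on many widely separated time scales, and $\peak$ is not continuous in $\pi$. There is no evident bound on the times one must inspect or on the precision a strategy needs. We prove the following results.

\begin{itemize}
\item For every fixed $\tau>0$, distinguishing ``some memoryless strategy has peak at most $\gamma$'' from ``all have peak at least $\gamma+\tau$'' is \emph{$\Sigma_2^p$-complete} (Theorem~\ref{thm:main}). For lazy MDPs it is NP-complete. The $\Sigma_2^p$ upper bound holds even when $\tau$ is given in binary. It assumes neither ergodicity nor any number-theoretic conjecture.

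\item \emph{Strategies with polynomially many bits suffice} (Theorem~\ref{thm:small}). Every memoryless strategy can be replaced by one whose probabilities have bit length polynomial in the input size and $\log(1/\epsilon)$. Each distribution of the new strategy is within $\epsilon$ of a distribution of the old one, possibly at a different time. So the upper bounds also cover high-entropy objectives and affine safety with a margin.

\item \emph{Small unions of polytopes are complete invariants, up to an additive error} (Corollary~\ref{cor:complete}). In a lazy MDP with $n$ states, every memoryless strategy $\pi$ has an inductive invariant that proves the bound $\peak(\pi)+\tau$ and is a union of $\mathrm{poly}(n,1/\tau)$ polytopes. Each polytope is the projection of one with $O(n)$ inequalities. The size does not depend on $K$ or on the transition probabilities. For arbitrary MDPs the same holds with $(4n)!$-step induction, whereas one-step induction can need $2^{n^{\Omega(1)}}$ convex pieces.
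\end{itemize}

The last two results use a smoothing property of Markov chains. Once periodicity is removed, an $n$-state chain moves by at most $\mathrm{poly}(n)/t$ in its $t$th step (Theorem~\ref{thm:smooth}).

\paragraph{Related Work}
The hardness theorem of \cite[Theorem~5 and Remark~8]{AGNS26} holds for one small gap and uses randomized reductions. Krishna, Latha, Reji and Trivedi~\cite{KLRT26} make the reduction deterministic. They also place the one-player \emph{discounted} problem in NP, for fixed discount and gap. Their upper bounds truncate the horizon, which is not possible for $\peak$. Approximate verification of one given Markov chain is studied in \cite{AAGT15,CKV14}, and our results for that case are by-products. We know of no earlier upper bound for approximate memoryless synthesis with the undiscounted objective.

Approximating the value of a concurrent reachability game also lies in the polynomial hierarchy~\cite{FM13}. In those games, near-optimal strategies can need doubly exponentially small probabilities~\cite{HKM09}. Theorem~\ref{thm:small} shows that this does not happen here.

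Several of our tools have older sources. The proof of Theorem~\ref{thm:smooth} adapts the polygon method that Dmitriev and Dynkin~\cite{DD46} used to locate eigenvalues. It yields Ritt's resolvent condition, whose link to differences of powers is classical~\cite{Lyu99,NZ99}. Replacing a fixed time by a sum of memoryless times is known as Erlangization~\cite{AAU02}. Spanning forests are a standard tool for separated time scales~\cite{FW12}, and relative perturbations of stationary distributions are treated in \cite{OC93,TVW15}. Our invariants resemble the flowpipes of reachability analysis~\cite{Gir05}, whose size grows with the horizon. The lower bounds use the prime-cycle encoding of \cite{SM73}. Pseudorandom objects were used to create gaps for $\Sigma_2^p$ problems by Umans~\cite{Uma99}.

After the preliminaries, Section~\ref{sec:problem} states the problem and the main theorem, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:smooth} establishes the smoothing property. We apply it to invariants in Section~\ref{sec:inv} and to the precision of strategies in Section~\ref{sec:small}. Section~\ref{sec:algo} gives the algorithms.

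\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural. We write $\Delta(S)$ for the set of distributions on a finite set $S$, viewed as row vectors. For a row vector, $\norm{\cdot}$ is the $\ell_1$ norm. For a matrix it is the largest $\ell_1$ norm of a row. This is the operator norm both on row vectors in $\ell_1$ and on column vectors in $\ell_\infty$. If $|S|=n$, then by \cite[Theorem~17.3.3]{CT06} the entropy $H(x)=-\sum_u x_u\log x_u$ satisfies
\begin{equation}\label{eq:cont}
 |H(x)-H(y)|\le \norm{x-y}\log\frac{n}{\norm{x-y}}\le\sqrt{n\norm{x-y}}
 \qquad\text{when }\norm{x-y}\le\tfrac12 .
\end{equation}

An MDP $M=(S,\mathit{Act},\delta)$ assigns a distribution $\delta(u,a)\in\Delta(S)$ to each \emph{pair} $(u,a)$ with $u\in S$ and $a\in \mathit{Act}(u)$. We take these distributions to be rational. We write $n$ for the number of states, $d$ for the number of pairs, and $|M|$ for the encoding length. A \emph{memoryless strategy} $\pi$ gives a distribution $\pi(u,\cdot)$ on $\mathit{Act}(u)$ for each $u$. It induces the stochastic matrix $P_\pi(u,v)=\sum_a\pi(u,a)\delta(u,a)(v)$, and $M^\pi(\mu_0,t)=\mu_0P_\pi^t$. A stochastic matrix is \emph{lazy} if its diagonal entries are at least $1/2$. An MDP is lazy if $\delta(u,a)(u)\ge1/2$ for all pairs.

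Throughout, we put $L:=(4n)!$. Passing from $P$ to $P^L$ removes periodicity.

\begin{observation}[\textbf{Convergence}]\label{obs:conv}
Let $P$ be an $n\times n$ stochastic matrix with smallest positive entry $p$, and let $B=P^L$. Then $B^\infty=\lim_j B^j$ exists, and $\norm{B^{j}-B^\infty}\le4(1-p^{n^3})^{\lfloor j/2\rfloor}$.
\end{observation}

\begin{proof}
A recurrent class $Z$ of $B$ is a cyclic subclass of a recurrent class of $P$, of some period $q\le n$. By Wielandt's bound \cite[Section~8.5]{HJ13}, $P^{qn^2}$ is positive on $Z\times Z$, so its entries there are at least $p^{n^3}$. The same holds for $B$, as $L-qn^2$ is a nonnegative multiple of $q$. Also, each row of $B$ puts mass at least $p^n$ on the recurrent states. Now spend $\lfloor j/2\rfloor$ steps on reaching a recurrent class and as many on coupling inside it.
\end{proof}

We also use continuous time. A finite directed multigraph with a nonnegative \emph{rate} on each edge defines a Markov process with generator $Q$. For $s>0$ its \emph{resolvent} is the stochastic matrix $R_s=s(s\,\Id-Q)^{-1}$. It gives the position of the process at an independent exponential \emph{killing time} of rate $s$. For a stochastic matrix $B$, we write $R_s(B)$ for the resolvent of $Q=B-\Id$.

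In a \emph{forest}, each vertex either is a \emph{root} or selects one outgoing edge, and the selected edges form no cycle or loop. The \emph{weight} of a forest is the product of the rates of its edges. Its \emph{$s$-weight} has an extra factor $s$ for each root.

\begin{fact}[\textbf{Forest formulas}; see \cite{CA02,PT18} and {\cite[Chapter~2]{AF02}}]\label{fact:forest}\leavevmode
\begin{enumerate}
\item If a forest is drawn with probability proportional to its $s$-weight, then $R_s(x,y)$ is the probability that the path from $x$ ends at the root $y$.
\item Suppose the process is irreducible, with stationary distribution $\nu$ and all expected hitting times at most $T$. Let $W(Z)$ be the total weight of the forests with root set $Z\neq\emptyset$. For $x\notin Z$, the ratio $W(Z\cup\{x\})/W(Z)$ is the expected time spent at $x$ before hitting $Z$, starting from $x$. It is at most $2T\nu(x)$.
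\end{enumerate}
\end{fact}

\section{Entropy Objectives for Memoryless Strategies}
\label{sec:problem}

We consider the memoryless version of \cite[Problem~2]{AGNS26}.

\begin{problem}[\textbf{$\tau$-\MLE}]
Let $\tau>0$. \textbf{INPUT}: An MDP $M$, a rational $\mu_0\in\Delta(S)$, an integer $K\ge0$ in binary, and a rational $\gamma$. \textbf{OUTPUT}: \emph{YES} if $\peak(\pi)\le\gamma$ for some memoryless $\pi$, and \emph{NO} if $\peak(\pi)\ge\gamma+\tau$ for every memoryless $\pi$. On other inputs either answer is allowed.
\end{problem}

This is a promise problem. It belongs to a complexity class if some language in the class contains all \emph{YES} instances and no \emph{NO} instance. Our reductions are deterministic, run in polynomial time and respect the promise. Verifying a given strategy is the special case where $M$ is a Markov chain.

\begin{theorem}[\textbf{Complexity of \MLE}]\label{thm:main}
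For every fixed $\tau>0$, the problem $\tau$-\MLE{} is
\begin{enumerate}
\item $\Sigma_2^p$-complete for MDPs;
\item coNP-complete for Markov chains;
\item NP-complete for lazy MDPs;
\item in P for lazy Markov chains.
\end{enumerate}
The first two upper bounds also hold if $\tau$ is part of the input in binary. The last two also hold if $1/\tau$ is part of the input in unary.
\end{theorem}

Two small examples show why the obvious approaches fail.

\begin{example}
Start in a state with two actions, one that stays and one that moves to a sink. If the second has probability $x$, the mass remaining at time $t$ is $(1-x)^t$. So $\peak$ is $0$ at $x=0$, but tends to $\log2$ as $x\downarrow0$. Rounding a strategy to a grid, however fine, can change its peak by a constant.
\end{example}

\begin{example}[from the appendix of \cite{AGNS26}]
Take the lazy two-state chain in which the first state passes half of its mass to an absorbing second state in each step. Let $\mu_0=(\frac23,\frac13)$ and $K=0$. The peak is $H(\mu_0)\approx0.637$. Every convex invariant contains the midpoint $(\frac12,\frac12)$ of the first two distributions, so it cannot prove a bound below $\log 2$.
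\end{example}

\section{Hardness}
\label{sec:hard}

In this section we prove the three lower bounds of Theorem~\ref{thm:main}. We use the following known results, each of which holds for every constant $\eta>0$.
\begin{itemize}
\item \emph{List decoding}~\cite{GS00}. There are a constant $r$ and a polynomial-time map $\Enc$ from strings $x$ of a given length to words in $\Sigma^\ell$, where $\Sigma=\{0,1\}^r$, with the following property. Given $z\in\Sigma^\ell$, one can compute in polynomial time the \emph{list} of all $x$ such that $\Enc(x)$ agrees with $z$ in at least $\eta\ell$ positions.
\item \emph{Proofs of proximity}~\cite{BGHSV06,DR06}. Given a nondeterministic circuit accepting a set $\mathcal Z$ of bit strings, one can compute in polynomial time a family of tests, each reading a constant number of bits of a pair $(z,\omega)$. If $z\in\mathcal Z$, then some $\omega$ passes all tests. If $z$ differs from every member of $\mathcal Z$ in more than an $\eta$ fraction of its bits, then every $\omega$ passes at most an $\eta$ fraction of the tests.
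\item \emph{Label cover}~\cite{ALMSS98,Raz98}. Consider a bipartite graph in which each edge maps labels of its left end to labels of its right end. For some constant number of labels, it is NP-hard to tell whether some labelling satisfies all edges or every labelling satisfies at most an $\eta$ fraction.
\end{itemize}

The next gadget lets the time $t$ act as a universally quantified string. Assign the first few primes to a polynomial number of Boolean variables. Call a variable true at time $t$ if its prime divides $t$. By the Chinese remainder theorem, every assignment occurs at some time $t\ge1$.

\begin{observation}[\textbf{Rings}]\label{obs:ring}
Let $D$ be a constant, and let $b(t)\in\{0,1\}$ be a function of a constant number of the variables. There are a Markov chain of polynomial size and a distribution at time $1$ such that the entropy at each time $t\ge1$ is $b(t)\log D$.
\end{observation}

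\begin{proof}
The function $b$ has a polynomially bounded period $q$. Take layers indexed by $t\in\mathbb Z_q$, with $D^{b(t)}$ states in layer $t$. Each state moves to a uniformly random state of the next layer. Start from the uniform distribution on layer $1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix an integer $D$ with $\frac12\log D\ge\tau+1$.

\textbf{MDPs.} Given a formula $\phi(x,y)$, call $x$ \emph{refutable} if $\phi(x,y)$ holds for some $y$. It is $\Sigma_2^p$-hard to decide whether some $x$ is not refutable. Take $\Enc$ for $\eta=1/(4D)$. Let $\mathcal Z$ be the set of words $z\in\Sigma^\ell$ whose list contains only refutable strings. This set is accepted by a nondeterministic circuit of polynomial size. Take its proximity tests with parameter $\eta/r$, and let $m$ be their number.

Let the time $t$ encode $D$ pairs $(z^1,\omega^1),\dots,(z^D,\omega^D)$. For a position $i\le\ell$, a symbol $a\in\Sigma$ and a test $k\le m$, define
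\[
 b_{i,a,k}(t)=1\iff\text{for some }j\le D,\ z^j_i=a\text{ and }(z^j,\omega^j)\text{ passes test }k .
\]
This function reads a constant number of variables. The MDP has a separate ring for each $b_{i,a,k}$, and it has states $c_1,\dots,c_\ell$ on which $\mu_0$ is uniform. The actions at $c_i$ are the symbols $a\in\Sigma$. Action $a$ enters the ring of $b_{i,a,k}$ for a uniformly random $k$. Let $K=1$ and $H_0=\log(\ell m)$. By the chain rule, for $t\ge1$,
\begin{equation}\label{eq:hard}
 H\bigl(M^\pi(\mu_0,t)\bigr)=H_0+\E_i\,H(\pi(c_i,\cdot))+\Pr_{i,a,k}[b_{i,a,k}(t)=1]\cdot\log D .
\end{equation}

Suppose $x$ is not refutable, and let $\pi$ play $\Enc(x)_i$ at $c_i$. Fix $t$ and $j$. Either $(z^j,\omega^j)$ passes at most an $\eta$ fraction of the tests, or $z^j$ differs from some $z\in\mathcal Z$ in at most $\eta\ell$ symbols. In the second case $x$ is not in the list of $z$, so $z^j$ agrees with $\Enc(x)$ in at most $2\eta\ell$ positions. A union bound over $j$ shows that the probability in \eqref{eq:hard} is at most $2\eta D=\frac12$. Hence $\peak(\pi)\le H_0+\frac12\log D$.

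Suppose instead that every $x$ is refutable, so that $\mathcal Z=\Sigma^\ell$. Given any $\pi$, choose $z^1_i,\dots,z^D_i$ to include the $D$ most likely actions at $c_i$ (all of them, if $|\Sigma|<D$). Choose each $\omega^j$ so that all tests pass, and let $t$ encode these choices. A chosen action has $b_{i,a,k}(t)=1$ for all $k$. Any other action $a$ has probability at most $1/D$, so it contributes at least $\pi(c_i,a)\log D$ to $H(\pi(c_i,\cdot))$. Thus \eqref{eq:hard} is at least $H_0+\log D$. Any rational $\gamma$ between $H_0+\frac12\log D$ and $H_0+\frac12\log D+1$ completes the reduction.

\textbf{Markov chains.} The PCP theorem~\cite{ALMSS98} turns a formula into $m$ tests on a constant number of variables each. All tests can be passed if the formula is satisfiable, and at most half otherwise. Enter the ring of a uniformly random test. The peak is $\log m+\log D$ in the first case and at most $\log m+\frac12\log D$ in the second.

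\textbf{Lazy MDPs.} Take a label cover instance with $\log(1/\eta)\ge\tau+3$. Start at the left end $u$ of a uniformly random edge. The actions at $u$ are its labels. An action stays at $u$ with probability $\frac12$. Otherwise it picks a uniformly random edge $uv$ and moves to the absorbing state $(v,b)$, where $b$ is the image of the label along that edge.

Under a memoryless $\pi$, the distribution at time $t$ is $2^{-t}\mu_0+(1-2^{-t})\nu$, where $\nu$ is the law of $(v,b)$. For $K=\lceil\log_2n\rceil$ we get $H(\nu)\le\peak(\pi)\le H(\nu)+2$. The entropy $H_0$ of $v$ does not depend on $\pi$. A satisfying labelling gives $H(\nu)=H_0$. If no labelling satisfies more than an $\eta$ fraction of the edges, then $\E_v\max_b\nu(b\mid v)\le\eta$ for every $\pi$. By Jensen's inequality,
\[
 H(\nu)-H_0\ \ge\ \E_v\bigl[-\log\max_b\nu(b\mid v)\bigr]\ \ge\ \log(1/\eta).
\]
So any rational $\gamma\in[H_0+2,H_0+3]$ works.
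\end{proof}

\section{A smoothing property of Markov chains}
\label{sec:smooth}

Observation~\ref{obs:conv} depends on the smallest transition probability, which a strategy can make as small as it likes. The following bound depends only on the number of states.

\begin{theorem}[\textbf{Smoothing}]\label{thm:smooth}
There is a polynomial $A=A(n)\ge2$ with the following property. Let $P$ be an $n\times n$ stochastic matrix. Let $B=P^L$, or, if $P$ is lazy, let $B$ be either $P^L$ or $P$. Then
\[
 \norm{B^{j}(B-\Id)}\le\frac{A}{j+1}\qquad\text{for all }j\ge0 .
\]
\end{theorem}

The geometric reason is that a polygon with few vertices cannot be almost invariant under a small rotation. Below, $z-P$ abbreviates $z\,\Id-P$.

\begin{lemma}\label{lem:polygon}
If $P$ is an $n\times n$ stochastic matrix, $|z|>1$ and $|\arg z|\le\pi/(2n)$, then $\norm{(z-P)^{-1}}\le120n/|z-1|$.
\end{lemma}

\begin{proof}
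Let $f\in\mathbb C^n$ have $\norm f_\infty=1$, and put $\eta=\norm{(z-P)f}_\infty$. We must show that $|z-1|\le120n\eta$. Write $z=re^{i\beta}$. By conjugation we may assume $\beta\ge0$. Clearly $r-1\le\eta$, so it is enough to show $\beta\le118n\eta$ when $\beta>0$.

Let $h(\varphi)=\max_u\mathrm{Re}(e^{i\varphi}f_u)$. This is the support function of a polygon with at most $n$ vertices. So at most $n$ breakpoints cut the circle into arcs on each of which a single $u$ attains the maximum. We have $\norm{e^{i\beta}f-Pf}_\infty\le2\eta$, and each entry of $Pf$ is a convex combination of entries of $f$. Hence $h(\varphi+\beta)\le h(\varphi)+2\eta$ for all $\varphi$.

Choose an integer multiple $\alpha$ of $\beta$ in $[\pi/(4n),\pi/(2n)]$. Iterating the last inequality gives
\[
 g(\varphi):=h(\varphi+\alpha)-h(\varphi)\le\xi:=2\eta\alpha/\beta .
\]
Since $g$ has mean zero, $\int_0^{2\pi}|g|\le4\pi\xi$. The angles at distance more than $\alpha$ from all breakpoints have measure at least $2\pi-2n\alpha\ge\pi$. For such an angle, $h$ is a single sinusoid on $[\varphi-\alpha,\varphi+\alpha]$, and so
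\[
 g(\varphi-\alpha)-g(\varphi)=2(1-\cos\alpha)\,h(\varphi).
\]
Integrating over these angles gives $\min h\le4\xi/(1-\cos\alpha)\le10\xi/\alpha^2$.

Starting from a minimizer of $h$, at most $2\pi/\alpha+1\le13/\alpha^2$ forward steps of length $\alpha$ lead to within $\pi/4$ of a maximizer. There $h\ge\cos(\pi/4)>\frac12$. Each step raises $h$ by at most $\xi$, so $\frac12\le23\xi/\alpha^2=46\eta/(\alpha\beta)$. As $\alpha\ge\pi/(4n)$, we get $\beta\le118n\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We first find $C=\mathrm{poly}(n)$ such that
\begin{equation}\label{eq:ritt}
 \norm{(y-B)^{-1}}\le C/|y-1|\qquad\text{for all }|y|>1 .
\end{equation}
For $|y|>2$ the left side is at most $1/(|y|-1)\le3/|y-1|$. So assume $|y|\le2$.

\textbf{The case $B=P$, with $P$ lazy.} By Lemma~\ref{lem:polygon} we may assume $|\arg y|\ge\pi/(2n)$, and then $|y-1|\ge1/n$. The matrix $2P-\Id$ is stochastic, and $|2y-1|^2-1\ge2|y-1|^2$. Therefore
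\[
 \norm{(y-P)^{-1}}\le\frac2{|2y-1|-1}\le\frac{|2y-1|+1}{|y-1|^2}\le\frac{6n}{|y-1|}.
\]

\textbf{The case $B=P^L$.} Let $E$ be the set of roots of unity of order at most $4n$, so $|E|\le16n^2$. For any $|z|>1$, Dirichlet's approximation theorem gives $q\le4n$ with $|\arg z^q|\le\pi/(2n)$. We have $(z-P)^{-1}=(z^q-P^q)^{-1}\sum_{i<q}z^{q-1-i}P^i$. Lemma~\ref{lem:polygon}, applied to $P^q$, gives
\[
 \norm{(z-P)^{-1}}\le120n\,\Bigl|\frac{qz^{q-1}}{z^q-1}\Bigr|
 =120n\,\Bigl|\sum_{\zeta^q=1}\frac1{z-\zeta}\Bigr|
 \le120n\sum_{\zeta\in E}\frac1{|z-\zeta|}.
\]
Now choose $z$ with $z^L=y$ and $|\arg z|\le\pi/L$. Expanding in powers of $P$ shows that $Ly(y-B)^{-1}=\sum_{\omega^L=1}\omega z(\omega z-P)^{-1}$. Every $\zeta\in E$ is an $L$th root of unity, so
\[
 \norm{(y-B)^{-1}}\le\frac{120n|E|}{L}\sum_{\omega^L=1}\frac1{|\omega z-1|}.
\]
For $\omega=1$ we use $|z-1|\ge|y-1|/(2L)$. For $\omega=e^{\pm2\pi ik/L}$ with $1\le k\le L/2$ we use $|\omega z-1|\ge2k/L$. The sum is thus at most $2L/|y-1|+L(1+\log L)$. Since $|y-1|\le3$ and $\log L\le 4n\log(4n)$, this proves \eqref{eq:ritt}.

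\textbf{From resolvents to powers.} Let $\rho=1+1/(j+3)$. By Cauchy's formula,
\[
 \binom{j+2}2B^j(\Id-B)=\frac1{2\pi i}\oint_{|y|=\rho}y^{j+2}\bigl[(y-B)^{-2}+(1-y)(y-B)^{-3}\bigr]\,dy .
\]
The bracket has norm at most $2C^3/|y-1|^2$, and $\oint|y-1|^{-2}|dy|=2\pi\rho/(\rho^2-1)$. So the right side has norm at most $eC^3(j+3)$. Any polynomial $A\ge9C^3$ works.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $B$ be as in Theorem~\ref{thm:smooth}.
\begin{enumerate}
\item If $j\le j'$, then $\norm{B^{j'}-B^j}\le A(j'-j)/(j+1)$.
\item $\norm{B^j(B-\Id)^2}\le4A^2/(j+1)^2$.
\item If $0<s\le1$, $k\ge1$ is an integer and $j=\lfloor k/s\rfloor$, then $\norm{R_s(B)^k-B^j}\le5A/\sqrt k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item follows by telescoping, and the second by splitting $j$ into two halves. For the third, $R_s(B)^k=\E[B^Y]$, where $Y$ is a sum of $k$ independent geometric variables of mean $1/s$ and variance $(1+s)/s^2$. We have $\norm{B^Y-B^j}\le2A|Y-j|/(j+1)$. This follows from the first item if $Y\ge j/2$, and from the trivial bound $2$ otherwise. Finally, $\E|Y-j|\le1+\sqrt{2k}/s$ and $j+1\ge k/s$.
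\end{proof}

\section{A complete class of invariants}
\label{sec:inv}

As in \cite{ACMZ23,AGNS26}, a set $\I\subseteq\Delta(S)$ \emph{certifies the bound $\gamma$} for a memoryless strategy $\pi$ if it meets three conditions.
\begin{enumerate}
\item \textbf{(Initialization)} $M^\pi(\mu_0,K)\in\I$.
\item \textbf{(Induction)} $\I P_\pi\subseteq\I$.
\item \textbf{(Safety)} $H(x)\le\gamma$ for all $x\in\I$.
\end{enumerate}

\subsection{Tubes}

For distributions $a,a'$ and radii $\rho,\rho'\ge0$, the \emph{tube} from $(a,\rho)$ to $(a',\rho')$ is
\[
 \bigl\{x\in\Delta(S):\ \norm{x-(1-u)a-ua'}\le(1-u)\rho+u\rho'\text{ for some }u\in[0,1]\bigr\}.
\]
It is the projection of a polytope with $O(n)$ inequalities in $2n+1$ variables. Single points are tubes. For a chain of tubes, induction follows from two inequalities per tube, with no universal quantifier.

\begin{lemma}[\textbf{Soundness}]\label{lem:tube}
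Let $B$ be stochastic. Let $a_0,\dots,a_N$ be distributions with $a_NB=a_N$, and let $0\le\rho_0\le\dots\le\rho_N$. Suppose that for each $k<N$ there is an integer $m_k\ge1$ such that, with $v_k=(a_{k+1}-a_k)/m_k$,
\begin{equation}\label{eq:tube}
 m_k\norm{yB-y-v_k}\le\rho_{k+1}-\rho_k\qquad\text{for }y=a_k\text{ and }y=a_{k+1}-v_k .
\end{equation}
Then the union $\I$ of the tubes from $(a_k,\rho_k)$ to $(a_{k+1},\rho_{k+1})$ satisfies $\I B\subseteq\I$.
\end{lemma}

\begin{proof}
Cut the $k$th tube into $m_k$ equal parts. This gives centres $y_0,\dots,y_m$ and radii $r_0,\dots,r_m$. Put $y_{m+1}=y_m$ and $r_{m+1}=r_m$. The left side of \eqref{eq:tube} is convex in $y$, so $\norm{y_iB-y_{i+1}}\le r_{i+1}-r_i$ for every $i\le m$. A point $x\in\I$ satisfies
\[
 \norm{x-(1-u)y_i-uy_{i+1}}\le(1-u)r_i+ur_{i+1}
\]
for some $i<m$ and $u\in[0,1]$. Since $B$ does not increase distances, $xB$ satisfies the same inequality with $i+1$ in place of $i$. So $xB\in\I$.
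\end{proof}

\subsection{Completeness}

\begin{theorem}[\textbf{Polynomially many tubes suffice}]\label{thm:tubes}
Let $B$ be as in Theorem~\ref{thm:smooth}, let $x_0\in\Delta(S)$, and let $0<\epsilon<1$. There is a union $\I$ of at most $\mathrm{poly}(n)\,\epsilon^{-1}\log^2(2/\epsilon)$ tubes such that $x_0\in\I$, $\I B\subseteq\I$, and every point of $\I$ is within $\epsilon$ of $x_0B^j$ for some $j\ge0$.
\end{theorem}

\begin{proof}
Put $x_j=x_0B^j$ and $x_\infty=\lim_jx_j$. The limit exists because the recurrent classes of $B$ are aperiodic. We show that the orbit is almost at rest outside a few windows of time. We then follow it inside the windows and jump over the rest.

\textbf{Step 1: quiet times.} Let $\eta=\epsilon/(4n)$ and $k=\lceil(20A/\eta)^2\rceil$. Let $W_i$ be the total weight of the forests of $B$ with $i$ roots, for $1\le i\le n$. Call an integer $j\ge k$ \emph{$i$-quiet} if, at $s=k/j$, the term $W_is^i$ is at least a $1-\eta/(8k)$ fraction of $\sum_{i'}W_{i'}s^{i'}$. The function $\sum_{i'}W_{i'}s^{i'-i}$ is convex in $\log s$, so the $i$-quiet times form an interval. All large $j$ are $i$-quiet for the least $i$ with $W_i>0$.

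Let $X_i$ be the stochastic matrix obtained in Fact~\ref{fact:forest}(1) by conditioning on $i$ roots. It does not depend on $s$. If $j$ is $i$-quiet, then $\norm{R_{k/j}(B)-X_i}\le\eta/(4k)$, and Corollary~\ref{cor:smooth}(3) gives $\norm{B^j-X_i^k}\le\eta/2$. Hence
\begin{equation}\label{eq:quiet}
 \norm{x_j-x_{j'}}\le\eta\qquad\text{if $j$ and $j'$ lie in the same quiet interval.}
\end{equation}
We regard $\infty$ as the last element of the unbounded quiet interval.

If $j\ge k$ is not quiet, the two largest terms $W_is^i$ are within a factor $8nk/\eta$ of each other. For each pair of indices, this confines $\log j$ to an interval of length at most $2\log(8nk/\eta)$. So the times that are not quiet, including those below $k$, lie in at most $n^2$ \emph{windows}. On each window, $\log(j+1)$ varies by $O(\log(2n/\epsilon))$.

\textbf{Step 2: the tubes.} Let $\Lambda=n^2\log(2n/\epsilon)$ and $\sigma=c\,\epsilon/(A^2\Lambda)$, for a small absolute constant $c$. Start at time $j_0=\lceil4A/\epsilon\rceil$, with centre $x_{j_0}$ and radius $0$. From the current time $j$, pass to a later time $j'$ and the centre $x_{j'}$ by one of two moves.
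\begin{itemize}
\item If $j$ is quiet and is not the last element of its interval, \emph{jump} to that last element $j'$. Use the integer $m=1$ in \eqref{eq:tube}. The left side is then $\norm{x_{j+1}-x_{j'}}\le\eta$, and we increase the radius by $\eta$.
\item Otherwise \emph{walk} to $j'=j+m$, where $m=\max\{1,\lfloor\sigma(j+1)\rfloor\}$. Use this $m$ in \eqref{eq:tube}, and increase the radius by $4A^2\sigma^2$.
\end{itemize}
We check \eqref{eq:tube} for a walk. If $m=1$, its left side is zero. Otherwise $m\le\sigma(j+1)$. For $y$ between $x_j$ and $x_{j'}$, both $yB-y$ and $(x_{j'}-x_j)/m$ are convex combinations of the vectors $x_i(B-\Id)$ with $j\le i\le j'$. By Corollary~\ref{cor:smooth}(2), any two of these vectors differ by at most $4A^2m/(j+1)^2$. So the left side is at most $4A^2\sigma^2$.

The construction ends with a jump to $x_\infty$. Let $\I$ consist of these tubes and the points $x_0,\dots,x_{j_0-1}$. Then $x_0\in\I$, and $\I B\subseteq\I$ by Lemma~\ref{lem:tube}.

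\textbf{Step 3: size and accuracy.} There are at most $n$ jumps. Each walk multiplies $j+1$ by at least $1+\sigma/2$, and all but at most $n$ walks start in a window. So there are $O(\Lambda/\sigma)$ walks, which gives the bound on the number of tubes. The last radius is $n\eta+O(A^2\sigma\Lambda)$, which is at most $\epsilon/2$ for small $c$. Consecutive centres are within $\epsilon/4$ of each other, by \eqref{eq:quiet} and Corollary~\ref{cor:smooth}(1). Thus every point of a tube is within $\epsilon$ of its first centre.
\end{proof}

\begin{corollary}[\textbf{Completeness}]\label{cor:complete}
Let $\pi$ be a memoryless strategy and let $\tau>0$. If $M$ is lazy, some union $\I$ of $\mathrm{poly}(n,1/\tau)$ tubes certifies the bound $\peak(\pi)+\tau$. For arbitrary $M$, there is a union $\I$ of $\mathrm{poly}(n,1/\tau)$ tubes such that $\I P_\pi^L\subseteq\I$ and $\bigcup_{r<L}\I P_\pi^r$ certifies this bound.
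\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:tubes} with $x_0=M^\pi(\mu_0,K)$ and $\epsilon=\min\{\frac12,\tau^2/n\}$. Every point of the resulting invariant is within $\epsilon$ of some $M^\pi(\mu_0,t)$ with $t\ge K$. Safety follows from \eqref{eq:cont}.
\end{proof}

\begin{remark}
Without laziness, one-step induction needs many pieces. Take $m$ deterministic cycles whose lengths are the first $m$ primes above $16$, so $n=O(m^2\log m)$. Put mass $1/m$ on one state of each cycle. The entropy is always $\log m$. If two points of the orbit differ on $k$ cycles, their midpoint has entropy $\log m+(k/m)\log2$. So in a convex set on which $H\le\log m+\frac12\log2$, any two orbit points agree on at least $m/2$ cycles. Such a set contains at most a $2^m16^{-m/2}=2^{-m}$ fraction of the orbit. Hence $2^m$ convex pieces are needed.
\end{remark}

\section{Randomization and Precision}
\label{sec:small}

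We now bound the precision that a memoryless strategy needs.

\begin{theorem}[\textbf{Polynomially many bits suffice}]\label{thm:small}
Let $M$ be an MDP, let $K\ge0$ and $0<\epsilon<1$, and let $\pi$ be a memoryless strategy with arbitrary real probabilities. There is a memoryless strategy $\pi'$, whose probabilities are rationals of bit length polynomial in $|M|$, $\log(K+2)$ and $\log(1/\epsilon)$, such that for every $t\ge K$ there is $t'\ge K$ with
\[
 \norm{P_{\pi'}^t-P_\pi^{t'}}\le\epsilon .
\]
\end{theorem}

The idea is to close the gaps between time scales. Suppose the chain settles quickly into some classes and leaves them only through very rare actions. Multiplying the probabilities of \emph{all} those actions by one factor speeds up the later evolution and changes little else. This is possible because, in an MDP, the probabilities at different states can be chosen independently. By Corollary~\ref{cor:smooth}(3), it will be enough to compare resolvents.

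A \emph{weighting} $w$ gives each pair a nonnegative rate. It defines a continuous-time process: in state $u$, each pair $(u,a)$ \emph{fires} at rate $w(u,a)$, and the next state is drawn from $\delta(u,a)$. The \emph{lifted} process also counts the firings modulo $L$, so it has $\hat n=nL$ states. Its multigraph has a separate edge for each pair, successor and counter value. Let $\hat R_s(w)$ be its resolvent. Every memoryless strategy is a weighting.

\begin{proposition}\label{prop:compress}
For every memoryless $\pi$ and $0<\eta<1$, there is a rational memoryless $\pi'$, of bit length polynomial in $|M|$ and $\log(1/\eta)$, such that
\begin{enumerate}
\item $|\pi'(e)-\pi(e)|\le\eta$ for every pair $e$;
\item for every $s>0$ there is $\sigma\in(0,s]$ with $\norm{\hat R_s(\pi')-\hat R_\sigma(\pi)}\le\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:small} from Proposition~\ref{prop:compress}]
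Let $k=\lceil(20A/\epsilon)^2\rceil$ and $\eta=\epsilon/(8d(K+Lk))$, and take $\pi'$ from the proposition. Since $\norm{P_{\pi'}-P_\pi}\le d\eta$,
\begin{equation}\label{eq:short}
 \norm{P_{\pi'}^t-P_\pi^t}\le\epsilon/8\qquad\text{for }t\le K+Lk .
\end{equation}
Any larger $t$ has the form $K+r+Lj$ with $0\le r<L$ and $j\ge k$. Put $B=P_\pi^L$ and $B'=P_{\pi'}^L$, and write $s^+=(1+s)^L-1$.

Under a strategy, the number of firings before killing is geometric with ratio $1/(1+s)$, and it is independent of the states visited. So row $u$ of $R_{s^+}(B)$ is row $(u,0)$ of $\hat R_s(\pi)$, conditioned on the counter being $0$. This event has probability at least $1/L$. The same holds for $\pi'$.

Choose $s$ with $s^+=k/j$, and let $\sigma$ be as in the proposition. Then $\sigma^+\le s^+\le1$ and $\norm{R_{s^+}(B')-R_{\sigma^+}(B)}\le2L\eta$. With $j'=\lfloor k/\sigma^+\rfloor$, two applications of Corollary~\ref{cor:smooth}(3) give
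\[
 \norm{B'^j-B^{j'}}\le\epsilon/2+2kL\eta\le3\epsilon/4 .
\]
Together with \eqref{eq:short} at time $K+r$, this shows that $t'=K+r+Lj'$ works.
\end{proof}

\subsection{Closing the gaps}

We turn to Proposition~\ref{prop:compress}. For the unlifted process started at $u$ and killed at rate $s$, let $g_s^w(u)$ be the expected time spent at $u$. For $e=(u,a)$, let $c_s^w(e)=w(e)g_s^w(u)$ be the expected number of firings of $e$. Starting from another state can only decrease these two expectations.

\begin{observation}\label{obs:green}\leavevmode
\begin{enumerate}
\item From $u$, the pair $e=(u,a)$ fires before killing with probability at least $c/(1+c)$, where $c=c_s^w(e)$.
\item $g_s^w(u)$ is nonincreasing in $s$, and $s\,g_s^w(u)$ is nondecreasing in $s$.
\item Run the processes of $w$ and $w'$ from $u$, sharing their common rates. Suppose that, with probability at least $1-\alpha$, no unshared firing occurs before killing. Then $g_s^{w'}(u)\ge(1-\alpha)g_s^w(u)$.
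\end{enumerate}
\end{observation}

\begin{proof}
If $q$ is the probability in the first item, then $c\le q(1+c)$. For the second, monotonicity of $g_s$ is clear. For $s<s'$, the matrices $G_s=R_s/s$ satisfy $G_s=G_{s'}+(s'-s)G_sG_{s'}$, which gives $g_s(u)\le(s'/s)g_{s'}(u)$. For the third, splitting the time at the first unshared firing gives $g_s^w(u)\le g_s^{w'}(u)+\alpha g_s^w(u)$.
\end{proof}

Let $p$ be the smallest positive transition probability of $M$, and put
\[
 \theta=\frac1{4d^2},\qquad\kappa=\Bigl(\frac{\theta p}3\Bigr)^n,\qquad s_i=G^{-2i},\qquad T_i=\frac1{\kappa s_i}.
\]
Here $G\ge 100\,d\,\hat n^2L/(p\kappa)$ is an integer that we fix at the end. We build weightings $w_i$ and sets $F_i$ of \emph{fast} pairs. Initially $w_0=\pi$, and $F_0$ contains one most likely pair at each state. Round $i=0,1,\dots$ has two steps.

\medskip\noindent\textbf{Step 1.} Consider the graph on $S$ formed by the transitions of the pairs in $F_i$. Call its bottom strongly connected components \emph{classes}, and let $U_i$ be their union. A \emph{leak} is a pair outside $F_i$, of positive rate, at a state of $U_i$. If there is no leak, stop.

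\smallskip\noindent\textbf{Step 2.} Multiply the rates of all leaks by the least $\lambda\ge1$ for which some leak $e$ gets $c_{s_{i+1}}(e)\ge\theta$. Call the new weighting $w_{i+1}$, and put $F_{i+1}=F_i\cup\{e\}$.

\medskip
The factor $\lambda$ exists. Indeed, as $\lambda\to\infty$, the heaviest leak at a state fires first with limiting probability at least $1/d>\theta$. The procedure stops by round $d$, because $F_i$ grows. If $\lambda>1$, then by continuity
\begin{equation}\label{eq:leak}
 c_{s_{i+1}}^{w_{i+1}}(e)\le\theta\qquad\text{for every leak $e$ of round $i$.}
\end{equation}
In that case, under $w_{i+1}$ and from any state, a leak fires before killing at rate $s_{i+1}$ with probability at most $d\theta\le\frac14$.

\begin{lemma}\label{lem:fast}
Every $e\in F_i$ has $c_{s_i}^{w_i}(e)\ge3\theta/4$. Under $w_i$, the set $U_i$ is hit from every state in expected time at most $T_i$.
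\end{lemma}

\begin{proof}
We prove the bound $\theta(1-d\theta)^i$ by induction. It is at least $3\theta/4$ for $i\le d$. For $i=0$ we have $c_1^\pi(e)\ge\pi(e)/2\ge1/(2d)$. A newly added pair starts with value at least $\theta$. For an older pair, passing from $s_i$ to $s_{i+1}$ can only increase the value. Passing from $w_i$ to $w_{i+1}$ loses at most a factor $1-d\theta$, by \eqref{eq:leak} and Observation~\ref{obs:green}(3).

By Observation~\ref{obs:green}(1), a pair with $c\ge\theta/2$ fires from its own state before killing with probability at least $\theta/3$. Following a shortest fast path, we hit $U_i$ before killing at rate $s_i$ with probability at least $\kappa$. An attempt lasts at most $1/s_i$ in expectation, and we can try again after each killing. This gives the bound $T_i$.
\end{proof}

\begin{lemma}[\textbf{One round}]\label{lem:round}
In round $i$, every rate that changes ends up at most $1/(\kappa G^2)$. For every $s>0$ there is $\sigma\in\{s,s/\lambda\}$ with
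\[
 \norm{\hat R_s(w_{i+1})-\hat R_\sigma(w_i)}\le\frac{20\,\hat n^2L}{p\kappa G}.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda>1$. By induction on the first claim, all rates of $w_i$ are at most $1$. Write $w'=w_{i+1}$, $U=U_i$ and $T=T_i$. Let $f$ be the restriction of $w_i$ to the fast pairs. On each class, let $\nu$ be the stationary distribution under $f$.

\textbf{Fast pairs have large flow.} From a state of $U$, the processes of $f$ and $w_i$ agree until a leak fires. This happens before killing at rate $s_i$ with probability at most $\frac14$, since that bound holds even with the larger leak rates of $w'$ and the smaller killing rate $s_{i+1}$. So every fast pair $e=(u,a)$ with $u\in U$ has $c^f_{s_i}(e)\ge\frac34\cdot\frac34\theta\ge\theta/2$. By the argument of Lemma~\ref{lem:fast}, under $f$ it fires within expected time $T$ from any state of its class. Hence expected hitting times within a class are at most $T$. The long-run firing rate of $e$ is the reciprocal of the mean time between its firings, so
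\begin{equation}\label{eq:flow}
 \nu(u)\ge\nu(u)f(e)\ge1/T .
\end{equation}

\textbf{Leaks have small flow.} Start $f$ from $\nu$ on the class of $u$. The expected time at $u$ before killing is $\nu(u)/s$. It also equals $g_s^f(u)$ times the probability of reaching $u$ before killing, and this probability is at least $1-sT$. Therefore
\begin{equation}\label{eq:stat}
 (1-sT)\,g_s^f(u)\le\nu(u)/s\le g_s^f(u).
\end{equation}
At $s=s_{i+1}$, Observation~\ref{obs:green}(3) gives $g_s^{w'}(u)\ge\frac34g_s^f(u)$. With \eqref{eq:leak} and \eqref{eq:stat} we obtain
\begin{equation}\label{eq:slow}
 \sum_{\text{leaks }(u,a)}\nu(u)\,w'(u,a)\le\tfrac43d\theta\,s_{i+1}\le s_{i+1}.
\end{equation}
By \eqref{eq:flow}, each leak has $w'$-rate at most $Ts_{i+1}=1/(\kappa G^2)$. This is the first claim. For the second, put $s_*=s_i/G=Gs_{i+1}$, so that $s_*T=1/(\kappa G)\le\frac12$.

\textbf{Short times: $s\ge s_*$.} Under $w'$, the expected time at $u\in U$ before the first leak or killing is at most $g_{s_*}^f(u)\le2\nu(u)/s_*$. By \eqref{eq:slow}, a leak fires before killing with probability at most $2/G$. Until then the lifted processes of $w'$ and $w_i$ agree. So $\sigma=s$ gives error at most $4/G$.

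\textbf{Long times: $s<s_*$.} We take $\sigma=s/\lambda$ and compare random forests of the lifted graph. Under $f$, the measure $\nu(u)/L$ on $U\times\mathbb Z_L$ is stationary and has full support. So this set splits into closed irreducible \emph{lifted classes}. Let $m$ be their number.

Call a vertex of a forest an \emph{exit} if it is a root or selects an edge of a leak. Let $Y$ be the number of exits. Each lifted class contains an exit, since otherwise its selected edges would form a cycle. Hence $Y\ge m$. The $\sigma$-weight of a forest under $w_i$ is $\lambda^{-Y}$ times its $s$-weight under $w'$. So the two random forests have the same law conditioned on $Y=m$, and this event is at least as likely for $(w_i,\sigma)$ as for $(w',s)$. By Fact~\ref{fact:forest}(1),
\begin{equation}\label{eq:Y}
 \norm{\hat R_s(w')-\hat R_\sigma(w_i)}\le2\Pr\nolimits_{(w',s)}[Y>m].
\end{equation}
If $Y>m$, then there is a root outside $U\times\mathbb Z_L$, or some lifted class has two exits. We bound these two events in turn.

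\emph{A root outside.} A vertex $x$ is a root with probability $\hat R_s(w')(x,x)$. For $x\notin U\times\mathbb Z_L$, this is at most $s$ times the expected time spent outside $U$ before killing. Each stay outside $U$ lasts at most $T$ in expectation, by Lemma~\ref{lem:fast}, because $w'=w_i$ outside $U$. Every stay after the first begins with a leak. By \eqref{eq:leak} and Observation~\ref{obs:green}(2), the expected number of leak firings is at most $\max\{1,s_{i+1}/s\}$. So $x$ is a root with probability at most $2s_*T$. The first event thus has probability at most $2\hat n/(\kappa G)$.

\emph{Two exits in a lifted class $\Gamma$.} The stationary distribution $\hat\nu$ of $\Gamma$ projects to $\nu$ and satisfies $\hat\nu(u,r)\ge\nu(u)/L$. By \eqref{eq:flow}, each fast edge of $\Gamma$ is traversed at long-run rate at least $p/(LT)$ under $f$. So the expected time from its head back to its tail is at most $LT/p$. Since $\Gamma$ is strongly connected, all its expected hitting times under $f$ are at most $\hat T=\hat nLT/p$. Let $W(Z)$ be the total weight of the fast forests on $\Gamma$ with root set $Z$. By Fact~\ref{fact:forest}(2),
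\begin{equation}\label{eq:W}
 W(Z)\le W(\{z\})\prod_{x\in Z\setminus\{z\}}2\hat T\hat\nu(x)\qquad\text{for each }z\in Z.
\end{equation}
Let $b(x)$ be $s$ plus the total $w'$-rate of the leaks at $x$. By \eqref{eq:slow}, $\sum_{x\in\Gamma}\hat\nu(x)b(x)\le2s_*$.

Every forest has an exit $z\in\Gamma$ whose path to its root never returns to $\Gamma$: take the last vertex of $\Gamma$ on any path that starts in $\Gamma$. Fix such a $z$, its selection, and the selections of all vertices outside $\Gamma$. Adding \emph{any} fast tree on $\Gamma$ rooted at $z$ yields a forest with exactly one exit in $\Gamma$. These completions contribute a factor $W(\{z\})$. By \eqref{eq:W}, the completions with at least two exits in $\Gamma$ contribute a factor at most
\[
 \sum_{Z\ni z,\ |Z|\ge2}W(Z)\prod_{x\in Z\setminus\{z\}}b(x)
 \le W(\{z\})\Bigl(\prod_{x\in\Gamma}\bigl(1+2\hat T\hat\nu(x)b(x)\bigr)-1\Bigr)
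 \le W(\{z\})\bigl(e^{4\hat Ts_*}-1\bigr).
\]
A forest with one exit in $\Gamma$ determines the fixed data. Summing over these data, we see that $\Gamma$ has at least two exits with probability at most $e^{4\hat Ts_*}-1\le8\hat nL/(p\kappa G)$.

There are at most $\hat n$ lifted classes. So $\Pr[Y>m]\le10\hat n^2L/(p\kappa G)$, and \eqref{eq:Y} finishes the proof.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
Suppose the procedure stops in round $i\le d$. Then $U_i$ is closed under $w_i$, and every pair of positive rate at $U_i$ is fast. Since $g_{s_i}\le1/s_i$, Lemma~\ref{lem:fast} shows that fast pairs have rate at least $3\theta s_i/4$.

Set to zero every rate below $\xi=1/(GT_i)=\kappa s_i/G$. The affected pairs are not fast, so they lie outside $U_i$. The process spends expected time at most $T_i$ there. Hence one of them ever fires with probability at most $d/G$, and each $\hat R_s$ changes by at most $2d/G$.

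By Lemma~\ref{lem:round}, every rate is now within $1/(\kappa G)$ of its value in $\pi$. Every positive rate is at least $\xi\ge\kappa G^{-2d-1}$. Normalize the rates at each state, and round them to a strategy $\pi'$ with the same support and $O(d\log G)$ binary digits. This can be done while multiplying each rate by $1\pm O(d/(\kappa G))$. A forest has fewer than $\hat n$ edges, so by Fact~\ref{fact:forest}(1) each $\hat R_s$ changes by $O(\hat nd/(\kappa G))$.

Chaining these estimates with Lemma~\ref{lem:round} over at most $d$ rounds proves both items with error $O(d\hat n^2L/(p\kappa G))$. This is at most $\eta$ for some $G$ whose logarithm is polynomial in $|M|$ and $\log(1/\eta)$.
\end{proof}

\section{Algorithms}
\label{sec:algo}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We may assume that $\tau\le1$ is rational. Put $\epsilon=\tau^2/(64n)$. By \eqref{eq:cont}, distributions within $\epsilon$ of each other have entropies within $\tau/8$.

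Let $\pi'$ be a strategy of polynomial bit length. By Observation~\ref{obs:conv}, we can compute an integer $t_{\max}$, of polynomial bit length, such that each distribution of $\pi'$ at a time $t\ge K$ is within $\epsilon$ of one at a time in $[K,t_{\max}]$. For $t$ in this range, we can estimate $H(\mu_0P_{\pi'}^t)$ to within $\tau/8$ in polynomial time. To do so, use repeated squaring and round all entries down to polynomially many digits. Each squaring at most doubles the error, apart from the new rounding.

The $\Sigma_2^p$ algorithm guesses a strategy $\pi'$ within the size bound of Theorem~\ref{thm:small}. It then checks, for all $t\in[K,t_{\max}]$, that the estimate is at most $\gamma+\tau/2$. On a \emph{YES} instance, Theorem~\ref{thm:small} supplies $\pi'$ with $\peak(\pi')\le\gamma+\tau/8$, and this strategy passes. Conversely, a strategy that passes has $\peak(\pi')\le\gamma+3\tau/4$. For Markov chains there is nothing to guess, which gives coNP.

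If $M$ is lazy, we check only the times $t_0=K$ and $t_{i+1}=t_i+\max\{1,\lfloor\epsilon(t_i+1)/A\rfloor\}$, up to $t_{\max}$. There are $O((A/\epsilon)\log(t_{\max}+2))$ of them. By Corollary~\ref{cor:smooth}(1), every skipped distribution is within $\epsilon$ of a checked one. So a strategy that passes has $\peak(\pi')\le\gamma+7\tau/8$. This gives NP for lazy MDPs and P for lazy chains.
\end{proof}

\begin{remark}[\textbf{Synthesis}]
Binary search on $\gamma$, followed by prefix search on $\pi'$, computes $\inf_\pi\peak(\pi)$ over memoryless strategies to any additive accuracy given in binary. It also outputs a strategy that is optimal to that accuracy. This takes polynomial time with a $\Sigma_2^p$ oracle, and it solves the memoryless version of \cite[Problem~1]{AGNS26}.
\end{remark}

\begin{remark}[\textbf{Other objectives and bounded memory}]
The upper bounds use only two properties of $H$: it can be evaluated in polynomial time, and it obeys a bound of the form \eqref{eq:cont}. They therefore hold for $-H$, which is the high-entropy objective raised in the conclusion of \cite{AGNS26}. They also hold for a maximum of affine functions with rational coefficients in $[-1,1]$, which expresses the affine safety of \cite{ACMZ23} with a margin.

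Consider next strategies with $m$ memory states, where $m$ is given in unary. Such a strategy draws an action and its next memory state from a distribution that depends on the current state and memory. It is a memoryless strategy of a product MDP, with the entropy of a marginal as the objective. So the gap problem for these strategies is also $\Sigma_2^p$-complete.
\end{remark}

\section{Conclusion}

For memoryless strategies and any fixed positive gap, low-entropy synthesis is $\Sigma_2^p$-complete, and it is NP-complete when the MDP is lazy. Near-optimal strategies need only polynomially many bits. In lazy MDPs their entropy bounds can be certified, up to the gap, by polynomially many tubes.

Our upper bounds do not cover exact thresholds or strategies with unbounded memory. We have also made no attempt to optimize the polynomials, and the one in Theorem~\ref{thm:tubes} is too large to guide an implementation. It would be useful to know the true number of tubes needed, and whether constraint solvers can find short chains of tubes in practice.

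\end{document}
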